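# On uniqueness and rank of real Candecomp/Parafac decompositions with nearly full column rank in two modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of $R$ outer products, whose vectors form the columns of matrices $A$, $B$ and $C$. Stegeman (2009) characterized its uniqueness when $C$ has full column rank and $\operatorname{rank}A=R-1$. We consider real decompositions in which two of the matrices have rank at least $R-\kappa$ and the third is arbitrary. For fixed $\kappa$ and rational entries, we show that essential uniqueness can be decided in randomized polynomial time, without any assumption on k-ranks or genericity. The decomposition need not be given. From a rational array alone, one can decide in randomized polynomial time whether its real rank exceeds its second largest mode rank by at most $\kappa$. If so, one can determine the rank, decide uniqueness, and compute the decomposition when it is unique. The degree of the polynomial depends on $\kappa$. With the largest mode rank instead, the rank problem is NP-hard already for $\kappa=0$. For $C$ of full column rank we also give an explicit necessary and sufficient uniqueness condition, which requires only linear algebra when $\operatorname{rank}A=R-2$.

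## 1. Introduction

The CP model of Carroll and Chang [3] and Harshman [6] represents a real $I\times J\times K$ array $\mathcal X$ as

$$\mathcal X=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

The vectors are the columns of the component matrices $A$, $B$ and $C$. All decompositions in this paper are real, and the rank of $\mathcal X$ is the smallest possible $R$. The decomposition is *essentially unique* if every decomposition of $\mathcal X$ with $R$ components is obtained from it by permuting and rescaling columns. The *mode ranks* of $\mathcal X$ are the ranks of its three matrix unfoldings. The k-rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are linearly independent.

Kruskal [14] proved that $k_A+k_B+k_C\ge 2R+2$ implies essential uniqueness. Lovitz and Petrov [16] found a weaker sufficient condition, and Sivan [20] showed that under their condition the decomposition can be computed in polynomial time. Neither condition is necessary.

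When $C$ has full column rank, Jiang and Sidiropoulos [8] showed that uniqueness is equivalent to

$$\operatorname{rank}\big(A\operatorname{diag}(d)B^T\big)\ge2\quad\text{for all $d$ with at least two nonzero entries.} \tag{1.2}$$

This is a statement about quadratic equations in $R$ unknowns. Linearizing them gives a sufficient condition, also found by De Lathauwer [4]. Stegeman [21] proved that the linearized condition is necessary when $\operatorname{rank}A=R-1$, and turned it into a simple test. He expected that exact conditions could also be obtained for $\operatorname{rank}A\le R-2$.

The situation for algorithms is similar. Arrays with two component matrices of full column rank can be decomposed by an eigenvalue computation [15,12], and the rank of an array with two slices follows from its Kronecker form [7]. The algorithms of Domanov and De Lathauwer [5], Koiran [11], and Kothari, Moitra and Wein [13] reach larger ranks, but each works under a sufficient condition for uniqueness. For unrestricted arrays, computing the real rank is as hard as solving systems of real polynomial equations [18,19].

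In this paper we assume only that

$$\operatorname{rank}A\ge R-\kappa,\qquad \operatorname{rank}B\ge R-\kappa, \tag{1.3}$$

for a fixed $\kappa$. Up to a relabelling of the modes, Stegeman's case is contained in $\kappa=1$. Our main result, Theorem 3.1, is that for rational arrays with such a decomposition, the real rank and essential uniqueness can both be decided exactly in randomized polynomial time. If the decomposition with the fewest components is unique, for whatever reason, it is computed. We know of no earlier result of this kind for real decompositions, even for $\kappa=1$.

The proof uses the link between rank and commuting matrices, due to Strassen [23] and developed by Koiran [9,10]. The slices must be extended to commuting matrices that are diagonalizable over $\mathbb R$. The number of unknown entries grows with $R$, and we eliminate all but boundedly many by imposing random linear equations. This step does not preserve real eigenvalues, which is the main difficulty. We show that the non-real eigenvalues it creates can be recognized by a condition in boundedly many variables, and that they can all be moved back to real positions.

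Section 2 sets up the commuting matrices and proves auxiliary results. Section 3 contains the main theorem. Section 4 gives explicit conditions for the case where $C$ has full column rank, and shows that a rank bound in one mode is not enough. Section 5 discusses the results.

## 2. Reduction to commuting matrices

Throughout, $\kappa\ge0$ is fixed, and *bounded* means bounded by a function of $\kappa$ alone.

If (1.1) has $R=\operatorname{rank}\mathcal X$ components, then the Khatri–Rao product of any two component matrices has full column rank. Otherwise one component could be absorbed by the others. Hence the ranks of $A,B,C$ are the mode ranks, and any two of these matrices determine the third. We also use the standard fact that two proportional columns in a component matrix rule out uniqueness (see [21]).

We order the modes so that the third mode rank is smallest, and delete linearly dependent slices in the first two modes. This affects neither rank nor uniqueness. The first two mode ranks are then $I$ and $J$, and the second largest mode rank is $n=\min(I,J)$.

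### 2.1. Reducing the number of slices

We need the following consequence of the splitting theorem of Lovitz and Petrov [16]. Suppose that $N\ge 2$ nonzero rank-1 arrays sum to zero, and no nonempty proper subset of them does. If their vectors in mode $j$ span a space of dimension $d_j$, then

$$d_1+d_2+d_3\le N+1. \tag{2.1}$$

Let $X_1,\dots,X_K$ be the $I\times J$ slices of $\mathcal X$. For a matrix $G$ with $K$ columns, let $G\mathcal X$ be the array with slices $\sum_k g_{lk}X_k$.

**Lemma 2.1.** *(i) Let $(A,B,C)$ be a decomposition with $R=\operatorname{rank}\mathcal X\le n+\kappa$ components. Suppose $G$ preserves the linear independence of every independent set of at most $2\kappa+2$ columns of $C$. Then $G\mathcal X$ has rank $R$, and $(A',B',C')\mapsto(A',B',GC')$ is a bijection between the $R$-component decompositions of $\mathcal X$ and of $G\mathcal X$.*

*(ii) Let $\Sigma$ be the set of $(2\kappa+3)\times K$ matrices $G$ for which $G\mathcal X$ has first two mode ranks $I,J$ and rank at most $n+\kappa$. If $\operatorname{rank}\mathcal X>n+\kappa$, then $\Sigma$ has measure zero.*

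**Proof.** (i) Subtract a shortest decomposition of $G\mathcal X$ from $(A,B,GC)$, and partition all terms into minimal groups with sum zero. Suppose a group contains the terms $r\in S$ of $(A,B,GC)$ and $s'\le|S|$ terms of the other decomposition. Then $d_1,d_2\ge|S|-\kappa$, so (2.1) gives $\operatorname{rank}(GC_S)\le2\kappa+1$. Here $C_S$ consists of the columns in $S$.

By the assumption on $G$, there is a matrix $H$ with $HGC_S=C_S$. Applying $H$ to the group writes $\sum_{r\in S}a_r\circ b_r\circ c_r$ as a sum of $s'$ terms. Minimality of $R$ gives $s'=|S|$.

Thus no group has $s'<|S|$. Since the second decomposition has at most $R$ terms, every group has $s'=|S|$. So it has $R$ terms, and its first two component matrices occur in a decomposition of $\mathcal X$. As two component matrices determine the third, (i) follows.

(ii) Write $G$ as a matrix $G_0$ followed by a last row $g$. Let $\Sigma_1$ consist of those $G\in\Sigma$ for which every shortest decomposition of $G_0\mathcal X$ extends to $G\mathcal X$ with the same first two component matrices. Both sets are semialgebraic.

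The set $\Sigma$ is invariant under $G\mapsto HG$ for nonsingular $H$. For each $G\in\Sigma$, part (i) applied to $G\mathcal X$ gives $HG\in\Sigma_1$ for almost all $H$. By Fubini's theorem, $\Sigma\setminus\Sigma_1$ has measure zero.

If $\Sigma$ had positive measure, there would therefore be a $G_0$ such that $G\in\Sigma_1$ for a set of rows $g$ of positive measure. Fix a shortest decomposition of $G_0\mathcal X$. Its matrices $a_rb_r^T$, at most $n+\kappa$ in number, span $\sum_kg_kX_k$ for all these $g$. Hence they span all slices of $\mathcal X$, a contradiction. □

### 2.2. Removing repeated diagonal parts

From now on, $m=2\kappa+2$, and $\mathcal Y$ is an array with slices $Y_0,\dots,Y_m$ and first two mode ranks $I,J$. A decomposition

$$Y_k=AD_kB^T,\qquad k=0,\dots,m,$$

with real diagonal $D_k$, is *normalized* if $D_0$ is the identity. The *point* of component $r$ is the vector of $r$th diagonal entries of $D_1,\dots,D_m$. Let $R_0(\mathcal Y)$ be the least number of components in a normalized decomposition.

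For $p\in\mathbb C^m$, consider the vectors $x$ and $y$ with

$$(Y_k-p_kY_0)x=0,\qquad y^T(Y_k-p_kY_0)=0,\qquad k=1,\dots,m. \tag{2.2}$$

Let $s_p$ be the rank of the bilinear form $y^TY_0x$ on these two spaces. If $x$ and $y$ belong to different points, then $y^TY_0x=0$, as one sees by evaluating $y^TY_kx$ in two ways. Hence $\sum_ps_p\le n$.

**Lemma 2.2.** *Let $\mathcal E=\{p:s_p\ge\kappa+2\}$ and $s=\sum_{p\in\mathcal E}s_p$. If $\mathcal E$ contains a non-real point, then $R_0(\mathcal Y)>n+\kappa$. Otherwise there is an array $\mathcal Y'$, rational if $\mathcal Y$ is, such that:*

*(i) its first two mode ranks are $I-s$ and $J-s$, and $s_p(\mathcal Y')\le\kappa+1$ for all $p$;*

*(ii) $R_0(\mathcal Y)=R_0(\mathcal Y')+s$. If $s>0$, some shortest normalized decomposition of $\mathcal Y$ has two equal points.*

**Proof.** Suppose there is a normalized decomposition with $R\le n+\kappa$ components. If $p_k$ is not real, then $A(D_k-p_kD_0)B^T$ has a null space of dimension at most $R-I\le\kappa$. Thus $s_p\le\kappa$, which proves the first claim.

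Now let $\mathcal E$ be real. For each $p\in\mathcal E$, choose $s_p$ pairs $(x,y)$ satisfying (2.2) that are biorthogonal with respect to $Y_0$. Put

$$Y_k'=Y_k-\sum p_k\,Y_0x\,y^TY_0, \tag{2.3}$$

where $p_0=1$ and the sum is over all chosen pairs. For rational $\mathcal Y$, choose the pairs over $\mathbb Q(p)$, with conjugate pairs at conjugate points. Then $\mathcal Y'$ is rational.

In suitable bases, $\mathcal Y$ is block diagonal, with one block $\mathcal Y'$ and $s$ blocks of size $1\times1$. This gives (i) and $R_0(\mathcal Y)\le R_0(\mathcal Y')+s$.

For the reverse inequality, remove the pairs one at a time. In a normalized decomposition, $y^TY_0x=1$ implies $y^Ta_r\ne0$ for some $r$. The slices after removing $(x,y)$ are

$$\Big(\mathrm{Id}-\frac{a_ry^T}{y^Ta_r}\Big)Y_k\big(\mathrm{Id}-xy^TY_0\big).$$

They have a normalized decomposition without component $r$. The last assertion follows from $s_p\ge2$. □

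### 2.3. Extensions

Assume that $s_p\le\kappa+1$ for all $p$, and fix $R$ with $\max(I,J)\le R\le n+\kappa$. Choose $E$ $(I\times R)$ of rank $I$ and $F$ $(R\times J)$ of rank $J$ with $EF=Y_0$. Such a pair exists exactly when $\operatorname{rank}Y_0\ge I+J-R$. Any other such pair has the form $(EH,H^{-1}F)$, as follows by choosing a basis of $\mathbb R^R$ adapted to $\ker E$ and $\operatorname{im}F$.

An *extension* is a tuple $Z=(Z_1,\dots,Z_m)$ of commuting $R\times R$ matrices with $EZ_kF=Y_k$. We call it *split* if it is real and simultaneously diagonalizable over $\mathbb R$. A split extension $Z_k=HD_kH^{-1}$ gives the normalized decomposition with $A=EH$ and $B^T=H^{-1}F$. Every normalized decomposition with $R$ components arises in this way, because $(A,B^T)$ is one of the pairs above. This is a rectangular version of the correspondence in [23,9].

The eigenvalues on a common eigenvector form an *eigenpoint* $p\in\mathbb C^m$. Let $Z$ be diagonalizable and let $p$ have multiplicity $\nu$. The right eigenvectors of the form $Fx$ and the left eigenvectors of the form $y^TE$ have codimension at most $\kappa$ in their eigenspaces, and these $x,y$ satisfy (2.2). The two eigenspaces are dual to each other, so

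$$\nu\le s_p+2\kappa\le3\kappa+1. \tag{2.4}$$

Let the rows of $\Phi$ be a basis of the left null space of $F$. Let the columns of $\Psi$ be a basis of the null space of $E$. Both bases have at most $\kappa$ elements. If $EW_kF=Y_k$, then the solutions of $EZ_kF=Y_k$ are

$$Z_k=W_k+P_k\Phi+\Psi Q_k. \tag{2.5}$$

Products with tuples are taken termwise, as in $yP=(yP_1,\dots,yP_m)$. For $w\in\mathbb R^m$ we write $Z_w=\sum_kw_kZ_k$, and likewise $p_w$, $\rho_w$, and so on. A scalar subtracted from a matrix denotes that multiple of the identity. An expression is *symmetric* if it is unchanged when the indices $k$ and $l$ are interchanged.

From here on $y$ denotes a row vector. We call $y$ a *left quasi-eigenvector* at the point $g$, with *residual* $\rho=(\rho_1,\dots,\rho_m)$, if

$$y(Z_k-g_k)=\rho_k\Phi\quad\text{for all }k.$$

Similarly, a *right quasi-eigenvector* $x$ at $h$, with residual $\tau$, satisfies $(Z_k-h_k)x=\Psi\tau_k$. Since the $Z_k$ commute, the residuals lie in

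$$\Lambda_g(Z)=\{\rho:\rho_k\Phi(Z_l-g_l)\text{ symmetric}\},\qquad \Lambda'_h(Z)=\{\tau:(Z_l-h_l)\Psi\tau_k\text{ symmetric}\}.$$

Conversely, let $\rho\in\Lambda_g(Z)$. The adjugate of $Z_w-g_w$ commutes with every $Z_k$, and therefore

$$y=\rho_w\Phi\operatorname{adj}(Z_w-g_w)\quad\text{satisfies}\quad y(Z_k-g_k)=\det(Z_w-g_w)\,\rho_k\Phi. \tag{2.6}$$

If $\Phi P=0$, the commutator of $Z_k+P_k\Phi$ and $Z_l+P_l\Phi$ equals

$$Z_kP_l\Phi+P_k\Phi Z_l-Z_lP_k\Phi-P_l\Phi Z_k. \tag{2.7}$$

Hence

$$\mathcal P(Z)=\{P:\Phi P=0\text{ and }Z+P\Phi\text{ is an extension}\}$$

is a linear space. Neither $\mathcal P(Z)$ nor $\Lambda_g(Z)$ changes when $Z$ is replaced by $Z+P\Phi$ with $P\in\mathcal P(Z)$. For diagonalizable $Z$ and $\Phi P=0$, multiplying (2.7) by left eigenvectors gives

$$P\in\mathcal P(Z)\iff yP\in\Lambda_p(Z)\text{ for every eigenpoint $p$ and left eigenvector $y$ at $p$.} \tag{2.8}$$

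Transposing the slices interchanges left and right. We use the resulting mirror images of all these statements without separate proof.

### 2.4. Multiple eigenpoints

An eigenpoint $p$ of a diagonalizable extension is *left-loose* if $\rho\Phi x\ne0$ for some $\rho\in\Lambda_p(Z)$ and some right eigenvector $x$ at $p$. *Right-loose* is the mirror notion.

**Lemma 2.3.** *Let $Z$ be a possibly complex diagonalizable extension, let $p$ have multiplicity $\nu$, and let $P\in\mathcal P(Z)$. Suppose that $p$ is not left-loose, or that $yP=0$ for all left eigenvectors $y$ at $p$. Then $Z+P\Phi$ has $\nu$ independent left eigenvectors at $p$.*

**Proof.** The second case is immediate. In the first, choose $w$ that separates the eigenpoints, and let $\rho\in\Lambda_p(Z)$. The row $\rho_w\Phi$ annihilates the kernel of $Z_w-p_w$, so it equals $y(Z_w-p_w)$ for some $y$. The row $y(Z_k-p_k)-\rho_k\Phi$ then annihilates both the kernel and the range of $Z_w-p_w$. Hence it is zero.

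So every element of $\Lambda_p(Z)$ is a residual, and the left quasi-eigenvectors at $p$ form a space of dimension $\nu+\dim\Lambda_p(Z)$. They are also quasi-eigenvectors of $Z+P\Phi$, with new residuals in the same space $\Lambda_p(Z)$. The new residual therefore vanishes on a subspace of dimension at least $\nu$. □

Let $f$ be a real polynomial in the entries of $Z$. A split extension with $f(Z)\ne0$ is *$f$-maximal* if no split extension with $f\ne0$ has more distinct eigenpoints.

**Lemma 2.4.** *An $f$-maximal extension has at most $m\kappa^2$ left-loose multiple eigenpoints, and at most $m\kappa^2$ right-loose ones.*

**Proof.** Suppose there are more left-loose multiple eigenpoints $p^{(i)}$. Choose real eigenvectors $x_i$ and real $\rho^{(i)}\in\Lambda_{p^{(i)}}(Z)$ with $\rho^{(i)}\Phi x_i\ne0$. Put $P=\sum_it_ix_i\rho^{(i)}$. The condition $\Phi P=0$ consists of at most $m\kappa^2$ linear equations, so it has a real solution $t\ne0$. Discard the indices with $t_i=0$. By (2.8), $Z+\varepsilon P\Phi$ is an extension.

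The left eigenvectors that annihilate all $x_i$ are unchanged. In particular, every old eigenpoint survives, since each $p^{(i)}$ is multiple. The span of the $x_i$ is invariant. For generic $w$, the eigenvalues of $Z_w+\varepsilon P_w\Phi$ on this span are

$$p^{(i)}_w+\varepsilon t_i\rho^{(i)}_w\Phi x_i+O(\varepsilon^2).$$

For small $\varepsilon\ne0$ they are real, distinct, and different from all old eigenvalues. By commutativity, their left eigenvectors are common eigenvectors, and they complete the unchanged ones to a basis. The new extension is split, has $f\ne0$, and has more eigenpoints. This is a contradiction. □

## 3. When A and B have rank at least R − κ

Our main result is the following. Running time is measured in bit operations.

**Theorem 3.1.** *For every fixed $\kappa\ge0$ there is a randomized polynomial-time algorithm, with error probability at most $1/4$, for the following task. The input is a nonzero rational three-way array, with second largest mode rank $n$. The algorithm decides whether its real rank is at most $n+\kappa$. If so, it:*

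*(i) returns the real rank $R$;*

*(ii) decides whether the real CP decomposition with $R$ components is essentially unique;*

*(iii) returns this decomposition, in real algebraic numbers, if it is unique.*

**Corollary 3.2.** *For fixed $\kappa$, essential uniqueness of rational $(A,B,C)$ satisfying (1.3) can be decided in randomized polynomial time.*

**Proof.** If a Khatri–Rao product of two component matrices has dependent columns, the array has rank less than $R$, and the decomposition is not unique. Otherwise two mode ranks are at least $R-\kappa$, and Theorem 3.1 applies. The decomposition is unique exactly when the rank is $R$ and the answer in (ii) is positive. □

The algorithm searches in a class of extensions larger than the split ones. For a real linear space $\mathcal R$ of tuples $\rho$, put

$$\mathcal R^\perp=\{\tau:\rho_k\Phi\Psi\tau_l\text{ is symmetric for all }\rho\in\mathcal R\}.$$

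For a real extension $Z$, let $V$ and $V'$ be the complex Zariski closures of the real sets

$$\{(g,\rho)\text{ real}:\rho\in\mathcal R\cap\Lambda_g(Z)\},\qquad \{(h,\tau)\text{ real}:\tau\in\mathcal R^\perp\cap\Lambda'_h(Z)\}. \tag{3.1}$$

We call $Z$ *admissible* if it is diagonalizable over $\mathbb C$ and there is an $\mathcal R$ with the following property. Every non-real eigenpoint $p$ is simple, and its right and left eigenvectors $x$ and $y$ satisfy at least one of:

- **(L)** $\rho\Phi x\ne0$ for some $\rho$ with $(p,\rho)\in V$;
- **(R)** $y\Psi\tau\ne0$ for some $\tau$ with $(p,\tau)\in V'$.

Split extensions are admissible. The first proposition shows that the larger class gives the same answer to the rank question.

**Proposition 3.3.** *If an admissible extension $Z$ exists, then a split extension exists. If $Z$ has a non-real eigenpoint, the split extension can be chosen to have an eigenpoint outside any given finite set.*

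The second shows that admissibility survives almost all changes in spaces of bounded codimension. Let $Z^0$ be $f$-maximal, and let $\mathcal R_0$ be the sum of the real spaces $\Lambda_p(Z^0)$ over its eigenpoints. For $P\in\mathcal P(Z^0)$, let $\mathcal Q(P)$ be the linear space of tuples $Q$ such that

$$Q\Psi=0,\qquad Z^0+P\Phi+\Psi Q\text{ is an extension},\qquad \rho_k\Phi\Psi Q_l\text{ is symmetric for all }\rho\in\mathcal R_0. \tag{3.2}$$

**Proposition 3.4.** *There is a subspace $\mathcal P^*\subseteq\mathcal P(Z^0)$ of bounded codimension with the following property. For almost every real $P\in\mathcal P^*$ there is a subspace $\mathcal Q^*(P)\subseteq\mathcal Q(P)$ of bounded codimension such that, for almost every real $Q\in\mathcal Q^*(P)$, the extension $Z^0+P\Phi+\Psi Q$ is admissible and has $f\ne0$.*

We prove the propositions in Sections 3.1 and 3.2, and the theorem in Section 3.3.

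### 3.1. Proof of Proposition 3.3

We move eigenvalues by low-rank updates, in the manner of Brauer [2]. The use of $\mathcal R$ and $\mathcal R^\perp$ ensures that the updates on one side do not obstruct those on the other.

Let $\Gamma\subset\mathbb R^m$ be finite. For each non-real eigenpoint choose a witness for (L) if there is one, and a witness for (R) otherwise. Choose a real $w$ that separates the eigenpoints and makes $\rho_w\Phi x$, respectively $y\Psi\tau_w$, nonzero for all witnesses. Since $w$ separates conjugate points, $p_w$ is non-real whenever the eigenpoint $p$ is.

Consider the eigenpoints that are real or satisfy (L). This set is closed under conjugation. So the sum of their right eigenspaces is the complexification of a real invariant subspace $M$. Let $d=\dim M$.

Let $\mathcal L$ be the span of the real left eigenvectors together with the real left quasi-eigenvectors that have residual in $\mathcal R$ and point in $\mathbb R^m\setminus\Gamma$. By (2.6), the polynomial map

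$$(g,\rho)\mapsto\prod_{a\in\Gamma}(g_w-a_w)\cdot\rho_w\Phi\operatorname{adj}(Z_w-g_w)$$

sends the first set in (3.1) into $\mathcal L$. Hence it sends $V$ into the complexification of $\mathcal L$.

At a non-real eigenpoint, $\operatorname{adj}(Z_w-p_w)$ is a nonzero multiple of $xy$. A witness for (L) is therefore sent to a nonzero multiple of $y$. So the complexification of $\mathcal L$ contains the left eigenvectors of all eigenpoints used to define $M$.

We can thus select $y_1,\dots,y_d$ from the spanning vectors of $\mathcal L$ so that their restrictions to $M$ are independent. Denote their points by $g^{(i)}$ and their residuals by $\rho^{(i)}\in\mathcal R$. Let $v_1,\dots,v_d$ be the dual basis of $M$.

All remaining eigenpoints satisfy (R). Apply the mirror argument with the points $g^{(i)}$ added to $\Gamma$. It gives real right quasi-eigenvectors $x_1,\dots,x_{R-d}$ spanning a complement of $M$. Their residuals $\tau^{(j)}$ lie in $\mathcal R^\perp$. Their points $h^{(j)}$ are real, lie outside $\Gamma$, and differ from all $g^{(i)}$.

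Fix $i$ and $j$, drop these indices, and put $u_k=\rho_k\Phi x$. Then

$$\rho_k\Phi\Psi\tau_l=y(Z_k-g_k)(Z_l-h_l)x=y(Z_k-g_k)(Z_l-g_l)x+u_k(g_l-h_l).$$

The left side is symmetric because $\tau\in\mathcal R^\perp$. The first term on the right is symmetric because the $Z_k$ commute. So $u_k(g_l-h_l)$ is symmetric, and $u$ is a multiple of the nonzero vector $g-h$. Hence there are real numbers $\lambda_{ij}$ with

$$\rho^{(i)}_k\Phi x_j=\lambda_{ij}\big(g^{(i)}_k-h^{(j)}_k\big)\quad\text{for all }k. \tag{3.3}$$

Define

$$Z_k'=Z_k-\sum_iv_i\rho^{(i)}_k\Phi,\qquad x_j'=x_j+\sum_i\lambda_{ij}v_i.$$

The space $M$ is invariant under $Z'_k$, and $y_iZ'_k=g_k^{(i)}y_i$. Therefore $Z'_kv_i=g_k^{(i)}v_i$. Together with (3.3), this gives

$$\big(Z'_k-h^{(j)}_k\big)x_j'=\Psi\tau_k^{(j)}.$$

The $v_i$ and $x'_j$ form a real basis. Define $Q_k$ by $Q_kv_i=0$ and $Q_kx_j'=\tau_k^{(j)}$. The matrices $Z'_k-\Psi Q_k$ are diagonal in this basis and have the form (2.5). They form a split extension, with eigenpoints $g^{(i)}$ and $h^{(j)}$.

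Finally, suppose $Z$ has a non-real eigenpoint. If $d<R$, then $h^{(1)}\notin\Gamma$. If $d=R$, the $y_i$ cannot all be real eigenvectors of $Z$, so some $g^{(i)}\notin\Gamma$. □

### 3.2. Proof of Proposition 3.4

Call a possibly complex extension *regular* if it is diagonalizable, has $f\ne0$, and has the same multiple eigenpoints $p$ as $Z^0$, with the same multiplicities $\nu_p$.

Consider the extensions that have $\nu_p$ independent left (or right) eigenvectors at each of these points. Such an extension is regular exactly when $f\ne0$ and it has at least as many distinct eigenpoints as $Z^0$. This is a Zariski-open condition. Moreover, a real regular extension close to a split regular one is split, because simple real eigenvalues stay real under small real perturbations.

*The spaces.* Let $\mathcal P^*$ consist of the $P\in\mathcal P(Z^0)$ with $yP=0$ for all left eigenvectors at left-loose multiple eigenpoints. Its codimension is bounded by Lemma 2.4 and (2.4). By Lemma 2.3, $Z(P)=Z^0+P\Phi$ is regular on a Zariski-open subset $\mathcal O$ of the complexification of $\mathcal P^*$. This subset is nonempty, since $Z^0$ is regular.

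At each multiple eigenpoint $p$, the eigenspaces of $Z(P)$ and the space $\Lambda'_p(Z(P))$ are null spaces of matrices that depend polynomially on $P$. After shrinking $\mathcal O$, they have bases that are real rational functions of $P$. After shrinking again, the set of right-loose multiple eigenpoints is the same for all $P\in\mathcal O$.

Choose a real $P_0\in\mathcal O$ close to $0$. Then $Z(P_0)$ is split and $f$-maximal. By Lemma 2.4, the set just mentioned has at most $m\kappa^2$ elements.

Let $\mathcal Q^*(P)$ consist of the $Q\in\mathcal Q(P)$ that vanish on the right eigenspaces of $Z(P)$ at these points. Its codimension is bounded. After a further shrinking of $\mathcal O$, and a new choice of $P_0$ if necessary, it has a basis $Q^{(j)}(P)$ of real rational functions defined on $\mathcal O$. Put

$$\xi=(P,u),\qquad Z(\xi)=Z(P)+\Psi\sum_ju_jQ^{(j)}(P).$$

By the mirror image of Lemma 2.3, the set $\Omega$ of complex $\xi$ with $P\in\mathcal O$ and $Z(\xi)$ regular is Zariski-open. In particular, $\Omega$ is connected. It contains $\xi_0=(P_0,0)$, and $Z(\xi)$ is split for all real $\xi$ near $\xi_0$.

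*The sets $V$ and $V'$.* Take $\mathcal R=\mathcal R_0$. By (2.8), $yP\in\mathcal R_0$ for every real row $y$ and every real $P\in\mathcal P^*$. With $Q=\sum_ju_jQ^{(j)}$, we have

$$\Phi Z_l(\xi)=\Phi Z_l^0+\Phi\Psi Q_l,\qquad Z_l(\xi)\Psi=Z_l^0\Psi+P_l\Phi\Psi.$$

For $\rho\in\mathcal R_0$, the extra term $\rho_k\Phi\Psi Q_l$ is symmetric by (3.2). For $\tau\in\mathcal R_0^\perp$, the extra term $P_l\Phi\Psi\tau_k$ is symmetric as well. Hence the sets (3.1), and with them $V$ and $V'$, are the same for all real $\xi\in\Omega$.

*The simple eigenpoints.* Near $\xi_0$, each simple eigenpoint is a holomorphic function $p(\xi)$, with a holomorphic rank-1 spectral projector $\Pi(\xi)$. Put $\Pi_0(\xi)=\Pi(P,0)$. These functions are real at real $\xi$ near $\xi_0$.

Both $Z(\xi)$ and $Z(P)$ are regular throughout $\Omega$, so the three functions can be continued along every path in $\Omega$. By connectedness, every simple eigenpoint of every $Z(\xi)$ is reached in this way. A holomorphic function that lies in $V$ or $V'$ for real $\xi$ near $\xi_0$ stays there under continuation, by the identity theorem. There are three cases.

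1. *Some $\partial p/\partial u_j$ is not identically zero.* Let $e$ be any real vector. By (3.2) and the mirror image of (2.8), $(p,Q^{(j)}\Pi e)$ belongs to the second set in (3.1) for real $\xi$ near $\xi_0$. It therefore stays in $V'$. Differentiating the eigenvalue equation gives
$$\Pi\Psi Q_k^{(j)}\Pi=(\partial p_k/\partial u_j)\,\Pi.$$
Choosing $e$ with $\Pi e\ne0$ shows that (R) holds wherever $\partial p/\partial u_j\ne0$.

2. *The function $p$ is independent of $u$ but not constant.* Then its derivative $\partial_\delta p$ in some real direction $\delta\in\mathcal P^*$ is not identically zero. Near $\xi_0$, $p(\xi)$ is the eigenpoint of $Z(P)$ with projector $\Pi_0$. By (2.8), for every real $e$ the pair $(p,e^T\Pi_0\delta)$ belongs to the first set in (3.1) for real $\xi$ near $\xi_0$. It therefore stays in $V$. At $u=0$ we have
$$\Pi_0\delta_k\Phi\Pi=(\partial_\delta p_k)\,\Pi_0,$$
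so $\Pi_0\delta\Phi\Pi$ is not identically zero. Wherever it is nonzero, (L) holds for a suitable $e$.

3. *The function $p$ is constant.* Then it is real everywhere.

Locally, the real $\xi\in\Omega$ for which $Z(\xi)$ is not admissible thus lie in the zero sets of finitely many nonzero holomorphic functions. They form a set of measure zero, as do the real $\xi\notin\Omega$. Fubini's theorem completes the proof. □

### 3.3. Proof of Theorem 3.1

We use three facts from real algebraic geometry. Formulas are first-order formulas over $\mathbb R$.

**(F1)** For a fixed number of variables, a sentence with densely written rational polynomials can be decided in polynomial time. In the same time one can find a point of a nonempty set defined by such a formula, with coordinates in a number field of polynomial degree, or list the set if it is finite [1, Chapter 11].

**(F2)** Consider a formula with a fixed number of quantifier blocks, in which the number of variables, the number of polynomials and the degrees are at most $N$. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $2^{N^{O(1)}}$ [1, Chapter 14]. If it defines a set of measure zero, that set therefore lies in a hypersurface of degree $2^{N^{O(1)}}$. By the Schwartz–Zippel lemma, random integers with $N^{O(1)}$ bits avoid it with probability at least $1-2^{-N}$.

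**(F3)** For every $N$ there is a $D$ with the following property. If a subset of $\mathbb R^N$ is defined by equations of degree at most two, then its Zariski closure is the common zero set of the real polynomials of degree at most $D$ that vanish on it. This follows from the degree bound for real radicals in [17].

*Candidates.* We construct tuples $Z=W+\hat P\Phi+\Psi\hat Q$ that depend on a bounded number of real parameters.

Choose a set $S$ of at most $(m+1)\kappa$ column indices, and let $I_S$ consist of those columns of the $R\times R$ identity. With parameter matrices $t_k$ and $q_k$, consider the following linear system in $\hat P$:

$$\Phi\hat P_k=t_k,\qquad E\big[(W_k+\hat P_k\Phi)(W_lI_S+\Psi q_l)+(W_k\hat P_l+\hat P_kt_l)\Phi I_S\big]\ \text{ symmetric}. \tag{3.4}$$

Given $\hat P$, put $T_k=W_k+\hat P_k\Phi$. With parameter matrices $\sigma_k$ and $m\kappa$ parameter pairs $(g^{(i)},\rho^{(i)})$, consider the following linear system in $\hat Q$:

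$$\begin{gathered}\hat Q_k\Psi=\sigma_k,\qquad T_kT_l+T_k\Psi\hat Q_l+\Psi\hat Q_kT_l+\Psi\sigma_k\hat Q_l\ \text{ symmetric},\\ \rho_k^{(i)}\Phi\big(T_l+\Psi\hat Q_l-g_l^{(i)}\big)\ \text{ symmetric for each }i.\end{gathered} \tag{3.5}$$

Let $b$ be a sufficiently large bounded integer. A *draw* consists of $mR\kappa+b$ linear forms $\ell_i$ in $\hat P$ and as many numbers $\gamma_i$, together with a similar list for $\hat Q$. For an integer $0\le d\le mR\kappa$, add to (3.4) the equations

$$\ell_i(\hat P)=\gamma_i\quad(i\le d),\qquad \ell_{d+i}(\hat P)=\theta_i\quad(i\le b), \tag{3.6}$$

where the $\theta_i$ are further parameters. Augment (3.5) in the same way, with its own integer $d'$ and its own parameters.

When both augmented systems have full column rank, take $\hat P$ and then $\hat Q$ to be their least squares solutions. We call the resulting $Z$ a *candidate*. There are polynomially many choices of $(S,d,d')$. For each, Cramer's rule expresses the candidate as a rational function of polynomial degree in a bounded number of parameters. For a rational draw, this function can be computed in polynomial time.

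**Lemma 3.5.** *If some split extension has $f\ne0$, then for almost every real draw some candidate is an admissible extension with $f\ne0$.*

**Proof.** Let $Z^0=W+P^0\Phi+\Psi Q^0$ be $f$-maximal. The rows of $\Phi,\Phi Z_1^0,\dots,\Phi Z_m^0$ span a space of dimension at most $(m+1)\kappa$. Choose $S$ so that multiplication by $I_S$ is injective on this space. Put $t_k=\Phi P_k^0$ and $q_k=Q_k^0I_S$.

For $\hat P=P^0+P$, system (3.4) says that $\Phi P=0$ and $E\Delta_{kl}I_S=0$, where $\Delta_{kl}$ is the commutator (2.7) at $Z^0$. The rows of $\Delta_{kl}$ lie in the space just considered. Hence $\Delta_{kl}=0$ is equivalent to $\Delta_{kl}I_S=0$. As $E$ has nullity at most $\kappa$, this requires at most $m^2\kappa|S|$ further linear equations in total. So $P^0+\mathcal P(Z^0)$, and therefore $P^0+\mathcal P^*$, has bounded codimension in the solution set of (3.4).

Take $d=\dim\mathcal P^*$. For almost all linear forms, $\ell_1,\dots,\ell_d$ are coordinates on $\mathcal P^*$, and the augmented system has full column rank. For almost all $\gamma$, the element $P\in\mathcal P^*$ with $\ell_i(P^0+P)=\gamma_i$ for $i\le d$ satisfies the conclusion of Proposition 3.4. With suitable $\theta$, the solution of the augmented system is $P^0+P$.

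Next put $\sigma_k=Q^0_k\Psi$, and choose real pairs with $\rho^{(i)}\in\Lambda_{g^{(i)}}(Z^0)$ such that the $\rho^{(i)}$ span $\mathcal R_0$. The solution set of (3.5) is then exactly $Q^0+\mathcal Q(P)$. Repeat the preceding argument with $\mathcal Q^*(P)$, and apply Proposition 3.4. □

*Testing candidates.* The statement that a candidate is an admissible extension can be written as a formula of polynomial size in a bounded number of variables. Complex variables are treated as pairs of real ones. The rank of a matrix $L$ is read off from the vanishing of the coefficients of the characteristic polynomial of $L^*L$. The required conditions are then expressed as follows.

- Commutativity is a system of polynomial equations.
- Diagonalizability means that $Z_k-\lambda$ and $(Z_k-\lambda)^2$ have equal rank, for all $k$ and all $\lambda\in\mathbb C$.
- The multiplicity of $p$ is the nullity of the matrix obtained by stacking the $Z_k-p_k$. For a simple eigenpoint, $\rho\Phi x\ne0$ means that appending the rows $\rho_k\Phi$ raises the rank of this matrix. The condition $y\Psi\tau\ne0$ is the mirror image.
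- The space $\mathcal R$ is given by $m\kappa$ spanning vectors. The sets (3.1) are defined by equations of degree at most two in boundedly many variables. By (F3), membership of $V$ or $V'$ is expressed by quantifying over the coefficients of one polynomial of bounded degree.

*The algorithm.* All random choices are integers with polynomially many bits.

**Step 1.** Choose a random $(m+1)\times K$ matrix $G$ and put $\mathcal Y=G\mathcal X$. If the first two mode ranks of $\mathcal Y$ are not $I,J$, report that the rank exceeds $n+\kappa$.

If $\operatorname{rank}\mathcal X>n+\kappa$, then by Lemma 2.1(ii) and (F2), with high probability we either stop here or have $\operatorname{rank}\mathcal Y>n+\kappa$.

Otherwise, fix a shortest decomposition of $\mathcal X$, and a second, essentially different one if there is one. With high probability, Lemma 2.1(i) applies and the first row of $GC$ has no zeros for these decompositions. Then

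$$R_0(\mathcal Y)=\operatorname{rank}\mathcal Y=\operatorname{rank}\mathcal X,$$

and uniqueness is equivalent for the two arrays. In the non-unique case, $\mathcal Y$ has two essentially different shortest decompositions that are normalized.

**Step 2.** Compute the set $\mathcal E$ of Lemma 2.2. This is possible by (F1), because

$$s_p=\operatorname{rank}\begin{pmatrix}Y_0&L_1\\L_2&0\end{pmatrix}-\operatorname{rank}L_1-\operatorname{rank}L_2,$$

where $L_1$ and $L_2$ are the horizontal and vertical concatenations of the $Y_k-p_kY_0$. If $\mathcal E$ has a non-real point, report that the rank exceeds $n+\kappa$.

Otherwise compute (2.3), summing over each class of conjugate points by a trace. Continue with $\mathcal Y'$, after deleting dependent slices in the first two modes and updating $I,J,n$. If $\mathcal Y'=0$, the rank is $s$. If $s>0$, then by Lemma 2.2(ii) the answer to the uniqueness question is negative.

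**Step 3.** For each $R$ with $\max(I,J)\le R\le n+\kappa$ for which $(E,F)$ exists, choose rational $E,F,\Phi,\Psi,W$ and make a random draw. Use (F1) to decide whether some candidate is an admissible extension. Return $R+s$ for the least successful $R$. If there is none, report that the rank exceeds the given bound.

By Proposition 3.3, success implies that a normalized decomposition with $R$ components exists. Conversely, if one exists, the test succeeds with high probability, by Lemma 3.5 with $f=1$ and (F2). This proves (i) and the decision claim.

**Step 4.** Suppose $s=0$, and let $R$ be the rank. Call the matrices

$$EZ_1^{j_1}\cdots Z_m^{j_m}F,\qquad j_1+\dots+j_m<2R,$$

the *moments* of $Z$. There are polynomially many. Make two independent draws. Report non-uniqueness exactly when one of the following holds, which (F1) decides:

(a) some admissible candidate has a non-real or a multiple eigenpoint;

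(b) two admissible candidates have different moments.

Such a report is correct. A non-real eigenpoint gives infinitely many essentially different decompositions, by Proposition 3.3. A split extension with a multiple eigenpoint gives proportional columns in the third component matrix. If (a) fails, all admissible candidates are split. The moments of a split extension with points $p^{(r)}$ are

$$\sum_r\big(p_1^{(r)}\big)^{j_1}\cdots\big(p_m^{(r)}\big)^{j_m}\,a_rb_r^T,$$

so different moments mean essentially different decompositions.

Conversely, suppose the decomposition is not unique. For almost every first draw there is an admissible candidate $Z^*$. If it does not satisfy (a), it is split with $R$ distinct points.

Any split extension with the same moments gives the same decomposition as $Z^*$. Indeed, the two have at most $2R$ points together. By polynomial interpolation, the sums of the $a_rb_r^T$ at each point agree. For $Z^*$ these sums are nonzero at $R$ different points, so the individual terms agree.

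By Step 1, some split extension therefore has a moment entry different from that of $Z^*$. Let $f(Z)$ be this entry minus its value at $Z^*$. By Lemma 3.5, (b) holds for almost every second draw. So (a) or (b) holds for almost every pair of draws, and by (F2) it holds with high probability for integer draws. This proves (ii).

**Step 5.** In the unique case, use (F1) to compute an admissible candidate. By the argument in Step 4, it is split with simple eigenpoints. Choose a rational $w$ that separates them. If $Z_w$ has eigenvalues $\lambda_r$ and spectral projectors $\Pi_r$, then $a_rb_r^T=E\Pi_rF$.

By Lemma 2.1(i), each original slice is a linear combination of these matrices. Hence the linear system

$$X_k=\sum_{j<R}\eta_{kj}\,EZ_w^jF$$

has a solution, and $c_{kr}=\sum_j\eta_{kj}\lambda_r^j$ gives $C$. Each component is computed in a number field of polynomial degree. The slices deleted at the start are restored by the corresponding linear combinations of the rows of $A$ and $B$. This proves (iii).

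There are boundedly many random steps, so the total error probability can be made at most $1/4$. □

### 3.4. An example

We illustrate Proposition 3.3, which holds for any $m$, with $m=1$. Let $Y_0$ be the $2\times2$ identity and let $Y_1$ be the upper left $2\times2$ block of

$$Z=\begin{pmatrix}0&-1&0\\1&0&0\\1&0&0\end{pmatrix}.$$

Here $R=3$ and $\Phi=(0,0,1)$. The eigenvalues of $Z$ are $0$ and $\pm i$, so $Z$ is not split. It is admissible, since (L) holds at $\pm i$ with $\mathcal R=\mathbb R$.

For every real $g$, the row $(-g,\,1,\,-1-g^2)$ is a left quasi-eigenvector with residual $g+g^3$. Using $g=0,1,-1$ in the construction of Section 3.1 replaces the upper right entry of $Z$ by $2$. The new matrix has eigenvalues $0,1,-1$ and gives a real decomposition with three components.

For $R=2$, the matrices $\Phi$ and $\Psi$ are empty, and the only extension is not admissible. So the real rank is three, although the complex rank is two.

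## 4. When C has full column rank

In the setting of [21], the uniqueness condition can be made explicit. We assume that $A$ has no zero column and that $k_B\ge2$, both of which are necessary for uniqueness when $R\ge 2$. Let $\operatorname{rank}A=R-\kappa$. Let the columns of the $R\times\kappa$ matrix $N$ be a basis of the null space of $A$, and denote the rows of $N$ by $n_r^T$.

**Theorem 4.1.** *Under these assumptions, with $C$ of full column rank, the decomposition fails to be essentially unique if and only if there are a nonzero $g\in\mathbb R^J$ and a $J\times\kappa$ matrix $M$ such that*

$$\operatorname{rank}[M\ \ g]\ge2,\qquad Mn_r\in\operatorname{span}(b_r,g)\quad\text{for all }r. \tag{4.1}$$

**Proof.** Suppose (1.2) fails for $d$. Write $A\operatorname{diag}(d)B^T=Az\,g^T$ with $g\ne0$. Then $\operatorname{diag}(d)B^T-zg^T=NM^T$ for some $M$. Row by row, this reads

$$d_rb_r-z_rg=Mn_r. \tag{4.2}$$

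If all columns of $M$ were multiples of $g$, then so would be two columns of $B$. This contradicts $k_B\ge2$, so (4.1) holds.

Conversely, (4.1) gives $d$ and $z$ satisfying (4.2), where we take $d_r=0$ whenever $Mn_r\in\operatorname{span}(g)$. Then $A\operatorname{diag}(d)B^T$ has rank at most one. Since $A$ has no zero column, any $R-1$ rows of $N$ span $\mathbb R^\kappa$. If $d$ had at most one nonzero entry, all columns of $M$ would therefore be multiples of $g$. This is excluded, so (1.2) fails. □

### 4.1. The case rank A = R − 2

**Corollary 4.2.** *In Theorem 4.1, let $\kappa=2$ and $S=\{r:n_r\ne0\}$. The decomposition is essentially unique if and only if neither of the following holds:*

*(a) for some linearly dependent set of columns of $A$, the corresponding columns of $B$ have rank at most two;*

*(b) $\operatorname{rank}B_S=3$, and there is a $2\times J$ matrix $L$ such that $Lb_r$ is a nonzero multiple of $n_r$ for every $r\in S$.*

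**Proof.** Suppose (4.1) holds with $\operatorname{rank}[M\ g]=2$. Modulo $g$ we have $M=v\lambda^T$. For $r$ in the support of the null vector $N\lambda$, it follows that $b_r\in\operatorname{span}(v,g)$. This is (a). Conversely, under (a), take a nonzero null vector $N\lambda$ supported on the dependent set. Choose a basis $v,g$ of the plane spanned by the corresponding $b_r$, with $g$ proportional to none of them. Then $M=v\lambda^T$ satisfies (4.1).

Suppose (4.1) holds with $\operatorname{rank}[M\ g]=3$. For $r\in S$, the vector $b_r$ is then a nonzero multiple of $Mn_r$ modulo $g$. So $\operatorname{rank}B_S\le3$. If this rank is less than three, (a) holds. Otherwise (b) holds, with $L$ chosen so that $LM$ is the identity and $Lg=0$. Conversely, under (b), restrict $L$ to the column space of $B_S$. Let $g$ span its kernel and let $M$ be a right inverse. Then (4.1) holds. □

Both conditions need only linear algebra. For (a) it suffices to examine the minimal supports of null vectors of $A$, of which there are at most $R$. For (b), solve the linear equations $\det[Lb_r\ \ n_r]=0$ and check whether some $Lb_r$, $r\in S$, vanishes on the whole solution space. For $\kappa=1$ only case (a) occurs, and we recover Lemmas 3.7 and 4.6 of [21].

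### 4.2. An example

The following example of Stegeman and Ten Berge [22] is not covered by the conditions derived in [21]. Let $C$ be the $5\times5$ identity and

$$A=\begin{pmatrix}1&0&0&1&1\\0&1&0&1&2\\0&0&1&1&3\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0&1&1\\0&1&0&1&3\\0&0&1&1&5\end{pmatrix}.$$

Since $k_A=k_B=3$, condition (a) fails. The rows of $N$ can be taken as $(1,1)$, $(1,2)$, $(1,3)$, $(-1,0)$ and $(0,-1)$. In (b) we must have $L=[\mu_1n_1\ \ \mu_2n_2\ \ \mu_3n_3]$. The conditions for $r=4,5$ are

$$\mu_1+2\mu_2+3\mu_3=0,\qquad \mu_1+3\mu_2+5\mu_3=0.$$

So $\mu$ is a multiple of $(1,-2,1)$, and then $Lb_4=0$. Thus (b) fails as well, and the decomposition is unique.

### 4.3. One mode is not enough

In Theorem 3.1, the second largest mode rank cannot be replaced by the largest, unless all problems in NP have randomized polynomial-time algorithms.

**Proposition 4.3.** *It is NP-hard to decide whether the real rank of a rational array equals its largest mode rank.*

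**Proof.** Consider an instance of Subset Sum with positive weights $w_1,\dots,w_q$ and target $t$. Let $\mathcal S$ be the space of matrices $Y$, with rows and columns indexed by $0,\dots,2q$, that satisfy

$$Y_{jj}=0\ \ (j\ge1),\qquad Y_{i0}+Y_{q+i,0}=Y_{0i}+Y_{0,q+i}=Y_{00}\ \ (1\le i\le q),\qquad \sum_{i=1}^qw_iY_{i0}=tY_{00}.$$

Take a basis of $\mathcal S$ as the slices of an array. Its largest mode rank is $\dim\mathcal S$. Its rank equals $\dim\mathcal S$ exactly when $\mathcal S$ is spanned by rank-1 matrices.

The hyperplane $Y_{00}=0$ of $\mathcal S$ is spanned by matrices supported on one row or one column. So $\mathcal S$ is spanned by rank-1 matrices exactly when it contains some $uv^T$ with $u_0=v_0=1$. The constraints then reduce to

$$u_iv_i=(1-u_i)(1-v_i)=0\ \ (1\le i\le q),\qquad \sum_iw_iu_i=t.$$

The first equations hold exactly when $u_i\in\{0,1\}$ and $v_i=1-u_i$. Hence they are solvable together with the last exactly when the Subset Sum instance is. □

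## 5. Discussion

We have shown that real rank and essential uniqueness of rational arrays can be decided in randomized polynomial time when two component matrices are within a fixed distance of full column rank. In this range there is no gap between uniqueness and computation: every unique decomposition can be found and recognized as unique, whether or not it satisfies one of the known sufficient conditions. Proposition 4.3 shows that the restriction on two modes cannot be reduced to one.

For $C$ of full column rank, the results also apply to the Indscal decomposition, in which $A=B$ is imposed. A symmetric rank-1 matrix has the form $\pm ff^T$, so the Indscal uniqueness condition (5.3) of [21] coincides with (1.2) for $B=A$. Hence Corollary 3.2, Theorem 4.1 and Corollary 4.2 decide Indscal uniqueness under their respective assumptions. Indscal with arbitrary $C$ is not covered, because the updates in Section 3.1 do not preserve symmetry.

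The algorithm of Theorem 3.1 works with exact data, and the degree of its running time grows quickly with $\kappa$. It is a complexity result rather than a numerical method. When the decomposition is not unique, the algorithm establishes the rank through an admissible extension and need not return real components. We leave open whether randomness can be removed, and whether the degree of the polynomial can be made independent of $\kappa$.
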